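# On Dense Nonexistence of Equilibria in Linear Quadratic Mean Field Stackelberg Games with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Huang, Wang and Yam obtained convergence rates for $N$-player Stackelberg games with random delays under two provisos: the followers' limiting game is solvable for every control of the leader, and moments of order $q>4$ are available. We show that the first proviso fails in basic models and that the second cannot be lowered to $q=2$.

We consider scalar linear quadratic games in which the leader freely chooses the drift and volatility of her state, which starts from zero and enters the followers' terminal cost. We assume that the usual Riccati equation is solvable and that the delays are short, in an explicit sense. For every absolutely continuous delay law, the leader's controls that admit no mean field equilibrium are dense. For a finitely supported law, every control admits an equilibrium if and only if the probabilities have distinct subset sums. For every law, the controls that do admit one form a residual set.

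We also construct a nonlinear game that satisfies all the hypotheses of those authors with $q=2$, and in which the leader's loss from using her mean field control does not tend to zero.

**Keywords:** Mean field Stackelberg games; Response time delay; Endogenous filtration; Nonexistence of equilibrium; Distinct subset sums

**Mathematics Subject Classification (2020):** 91A65; 91A16; 91A15

## 1 Introduction

Mean field games [9, 12] replace a large population by the flow of its distribution, and their solutions yield approximate equilibria of finite games. In the Stackelberg version a leader first commits to a control $v_0$. The followers then play a mean field game with equilibrium flow $z[v_0]$, and the leader optimizes over $v_0$. Bensoussan, Chau and Yam [3] introduced heterogeneous delays into this model. Each follower sees the leader with a private lag drawn from a law $\pi$, and sees the mean field term without lag.

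Bensoussan, Huang, Wang and Yam [4] extend the model to controlled diffusion coefficients and to interaction through the whole distribution. They prove that the limiting solution is an approximate Stackelberg Nash equilibrium with error $O(f(N)^{(q-2)/(3q-4)})$, where $f(N)$ is the mean square Wasserstein rate for empirical measures. Their Section 6 leaves two matters for later work. One is to justify the hypothesis that $z[v_0]$ exists for every $v_0\in\mathcal L^q$. The other is to pass from $q>4$ to $q=2$.

In this article we determine how far the first can be carried out for a class of linear quadratic games, and we answer the second in the negative. The class is given in (2.1)–(2.3). The leader's state starts from zero, is not driven by the population, and enters the followers' terminal cost. We assume a solvable Riccati equation and short delays (Assumptions 1 and 2). For every such game we prove the following.

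1. If $\pi$ is absolutely continuous, then every ball of $\mathcal L^q$ contains a control for which the followers' game has **no** equilibrium (Theorem 5.3).
2. If $\pi$ is finitely supported, then an equilibrium exists for every control **if and only if** no two disjoint nonempty sets of delays have the same probability (Theorem 5.2).
3. For every $\pi$, an equilibrium exists for a residual set of controls (Theorem 5.1).

The equilibria in 2 and 3 satisfy the quantitative bounds assumed in [4]. Solvability for all controls thus holds for the weights $(\frac17,\frac27,\frac47)$. It fails for $(\frac16,\frac13,\frac12)$ and for the uniform law on any finite set with at least two points. For an absolutely continuous law, the response map $v_0\mapsto z[v_0]$ is defined on no open set.

The conclusions apply, for example, to
$$dx_0=v_0\,dt+dW_0,\qquad dx_1=v_1\,dt+dW_1,$$
with the follower's cost
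$$\mathbb E\Big[\int_0^T v_1^2\,dt+\big(x_1(T)-x_0(T-\delta)-\lambda\bar z(T)\big)^2\Big].$$
Here $\bar z$ is the population mean, $\lambda\le1$, and the delays are at most $T/4$ (Remark 5.4). The estimates of [4] are conditional and are not contradicted. Our results show that convexity, weak coupling or a short horizon cannot make them unconditional.

For $q=2$, Theorem 6.1 gives a nonlinear game with unique equilibria that satisfies all the hypotheses of [4]. For every $N$, the leader can achieve a cost of at most one third of her mean field value.

The source of nonexistence is that $z$ is both an unknown and a signal. The basic mechanism is due to Kreps [11], who found a market with no rational expectations equilibrium: prices reveal a secret only if the uninformed traders do not know it. Radner [14] and Allen [1] proved generic existence in such markets, and Theorem 5.1 is an analogue of their results; see also the survey [10]. Generic existence does not suffice in a Stackelberg game, because the parameter is the leader's own decision variable. Other work on information in mean field games includes Bertucci [6], where players learn from their payments, and Bergault, Cardaliaguet and Rainer [5], where they learn from an informed leader. Guo, Hu and Zhang [8] show that the leader's value can be discontinuous under perturbations of the model. We know of no earlier nonexistence result for the model of [3, 4].

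Three features distinguish our problem from Kreps's example. First, the signal is an entire distribution, so the followers' reactions must cancel through a measure-preserving exchange of delays. This is where subset sums arise. Second, all partially revealing filtrations must be excluded, including those that announce a secret before any interested follower knows it. Third, the followers are coupled and forward looking, and a density statement must leave the leader's later noise in place. We borrow the agreement argument of Nielsen et al. [13], and the device of transmitting information in the low-order digits of a control, which appears in Bismut [7].

Section 2 formulates the problem, and Section 3 states the assumptions and computes the followers' response. Section 4 studies the information carried by the flow. Section 5 contains the solvability theorems, Section 6 treats $q=2$, and Section 7 concludes. Routine proofs are in the appendices.

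## 2 Preliminaries and Problem Formulation

### 2.1 Notation and a symmetry lemma

Fix $q\ge2$ and $0\le a<b<T$, and let $\pi$ be a probability measure on $[a,b]$. Let $W_0,W_1$ be real Brownian motions and let $\xi_1\in\mathcal L^q$, the three being independent. The filtration $\mathcal F^0$ is generated by $W_0$ and is trivial at times $t\le0$. The filtration $\mathcal F^1$ is generated by $\xi_1$ and $W_1$.

All $\sigma$-algebras are completed, and families indexed by $(t,\delta)$ are taken in jointly measurable versions. We write $\|\cdot\|_p$ for the norm in $\mathcal L^p(\mathbb P)$ or, for processes, in $\mathcal L^p(dt\otimes\mathbb P)$.

An $\mathcal F^0_T$-measurable variable is *even* if it is a.s. unchanged when $W_0$ is replaced by $-W_0$, and *odd* if it changes sign. Let $\mathcal E_s$ be generated by the even $\mathcal F^0_s$-measurable variables, and put $I(s)=\int_0^sW_0(r)\,dr$. The next lemma is proved in Appendix A.1.

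**Lemma 2.1.** *Let $s>0$.*

*(i) $\mathcal E_s$ is generated by $\{|I(r)|:r\le s\}$.*

*(ii) If $\mathcal E_s\subset\mathcal A\subset\mathcal F^0_s$ and $\theta$ is odd and integrable, then $\mathbb E[\theta\mid\mathcal A]$ is odd.*

### 2.2 The limiting game

The leader chooses $v_0=(\alpha,\beta)$ in the Banach space $\mathcal U=\mathcal L^q_{\mathcal F^0}([0,T];\mathbb R^2)$. Her state is
$$dx_0=\alpha\,dt+\beta\,dW_0,\qquad x_0=0\text{ on }[-b,0].\tag{2.1}$$
Her cost plays no role until Section 6.

A *flow* is a measurable $\mathcal P_2(\mathbb R)$-valued process $z$ such that $z(t)$ is $\mathcal F^0_{t-a}$-measurable. We require its mean $\bar z$ and the terminal value $\bar z(T)$ to be square integrable. Given a flow, a follower with delay $\delta$ controls
$$dx_1=\big(Ax_1+v_1+C\bar z(t)+Dx_0(t-\delta)\big)dt+\sigma\,dW_1,\qquad x_1(0)=\xi_1,\tag{2.2}$$
and minimizes
$$\begin{aligned}\mathbb E\Big[&\int_0^T\Big(\tfrac12v_1^2+\tfrac12Qx_1^2-x_1\big(F\bar z(t)+Gx_0(t-\delta)\big)\Big)dt\\&+\tfrac12\bar Qx_1(T)^2-x_1(T)\big(\bar F\bar z(T)+x_0(T-\delta)\big)\Big].\end{aligned}\tag{2.3}$$
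All coefficients are real constants. Quadratic tracking costs have this form, up to terms that the follower cannot affect. A nonzero coefficient of $x_0(T-\delta)$ is normalized to one by rescaling $x_0$. For $q>4$ these data satisfy Assumptions 1 and 2 of [4].

Let $\mathcal F^z_t=\sigma(z(s):s\le t)$ and $\mathcal H^\delta_t=\mathcal F^0_{t-\delta}\vee\mathcal F^z_t$. As in [4], the control $v_1$ is square integrable and progressive for $\mathcal F^1_t\vee\mathcal H^\delta_t$. Write $\Pi_t$ and $\Pi^\delta_t$ for conditional expectation given $\mathcal F^z_t$ and $\mathcal H^\delta_t$. Note that
$$\mathcal F^z_t\subset\mathcal H^\delta_t\subset\mathcal F^0_{t-a},\qquad\text{and}\qquad\mathcal H^\delta_t=\mathcal F^z_t\ \text{ if }\delta\ge t.\tag{2.4}$$
Let $u^\delta$ and $x_1^\delta$ be the optimal control and state. The following is Step 1 of Problem 2 in [4].

**Definition 1.** A flow $z$ is an *equilibrium* for $v_0$ if, for every $t\in[0,T]$, almost surely
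$$z(t)=\int\operatorname{Law}\big(x_1^\delta(t)\mid\mathcal H^\delta_t\big)\,\pi(d\delta).\tag{2.5}$$

Hypotheses 1–3 of [4] presuppose an equilibrium for every $v_0$. The bounds they require amount to the following, with $\widehat C$ independent of $v_0$, for $p\in\{2,q\}$ and $\delta,\gamma\in[a,b]$:
$$\|u^\delta\|_p^2\le\widehat C(1+\|v_0\|_p^2),\qquad\|u^\delta-u^\gamma\|_2^2\le\widehat C(1+\|v_0\|_q^2)\,|\delta-\gamma|^{1-2/q}.\tag{2.6}$$

## 3 Assumptions and the Followers' Response

**Assumption 1 (for the coefficients).** We have $Q,\bar Q\ge0$, and the equation for $\Lambda$ below has a solution on $[0,T]$:
$$\begin{aligned}P'+2AP-P^2+Q&=0,&P(T)&=\bar Q,\\ \Lambda'+(2A+C)\Lambda-\Lambda^2+Q-F&=0,&\Lambda(T)&=\bar Q-\bar F.\end{aligned}\tag{3.1}$$

The equation for $P$ is always solvable. The one for $\Lambda$ is the usual Riccati equation of the game without delays. It is solvable if $F\le Q$ and $\bar F\le\bar Q$, or if $T$ is small. For $X\in\{P,\Lambda\}$ put
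$$\Psi_X(t)=\exp\int_t^T(X-A)\,ds,\qquad K_X=\Psi_X\,(G-XD),\qquad\kappa=\max\{\|K_P\|_\infty,\|K_\Lambda\|_\infty\}.$$

**Assumption 2 (for the delays).** We have $a\in\operatorname{supp}\pi$, $4b\le T$ and $6\kappa b<1$.

The first condition says that $a$ is the smallest delay. The last is automatic when $D=G=0$. Both assumptions are in force in Sections 3–5.

For a continuous function $\varphi$ on $[0,T]$ define
$$(V_X\varphi)(\tau)=\varphi(\tau)+\int_0^\tau K_X(T-r)\varphi(\tau-r)\,dr,\qquad L(\varphi)=\int(V_\Lambda\varphi)(T-\delta)\,\pi(d\delta).$$
With $k=\Psi_P(F-PC)$, put
$$\Gamma=\bar F\bar z(T)+\int_0^Tk\bar z\,ds,\qquad Y^\delta=(V_Px_0)(T-\delta)=x_0(T-\delta)+\int_0^TK_P(s)x_0(s-\delta)\,ds.$$
Let $e$ solve $de=(A-P)e\,dt+\sigma\,dW_1$ with $e(0)=\xi_1-\mathbb E\xi_1$, and let $\mu_t$ be the law of $e(t)$. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 3.1.** *Given any flow, the unique optimal control is $u^\delta=-Px_1^\delta+r^\delta$, and $x_1^\delta=e+m^\delta$, where*
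$$\Psi_P(t)r^\delta(t)=\Pi^\delta_t(\Gamma+Y^\delta)-\int_0^t\big(k(s)\bar z(s)+K_P(s)x_0(s-\delta)\big)ds,\tag{3.2}$$
$$(m^\delta)'=(A-P)m^\delta+r^\delta+C\bar z+Dx_0(\cdot-\delta),\qquad m^\delta(0)=\mathbb E\xi_1.\tag{3.3}$$
*Condition (2.5) is equivalent to*
$$z(t)=\int\mu_t\big(\cdot-m^\delta(t)\big)\,\pi(d\delta).\tag{3.4}$$

In particular an equilibrium has a continuous version, which we use. Put $\bar r=\int r^\delta\pi(d\delta)$ and $\bar x_0(t)=\int x_0(t-\delta)\pi(d\delta)$, and define
$$H(t)=\Psi_\Lambda(t)^{-1}\Big(\bar x_0(T)+\int_t^TK_\Lambda\bar x_0\,ds\Big).$$

**Lemma 3.2.** *Every equilibrium satisfies*
$$\bar z'=(A-P+C)\bar z+\bar r+D\bar x_0,\qquad\Pi_t\bar r(t)=(P-\Lambda)(t)\,\bar z(t)+\Pi_tH(t).\tag{3.5}$$

Let $\mathbb W_s$ be the space of functions in $W^{1,q}([0,T])$ that vanish on $[0,s]$. Convolution commutes with differentiation on $\mathbb W_s$, so the resolvent series shows that $V_X$ is an isomorphism of $\mathbb W_s$. The next lemma says that the leader can prescribe how $Y^\delta$ varies with $\delta$ while leaving $L$ unchanged.

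**Lemma 3.3.** *There is a bounded linear map $\psi\mapsto\varphi_\psi$ from $W^{1,q}([a,b])$ to $\mathbb W_{T-2b}$ such that $L(\varphi_\psi)=0$ and $(V_P\varphi_\psi)(T-\delta)-\psi(\delta)$ is constant for $\delta\in[a,b]$.*

*Proof.* Let $g(\tau)=\min\{1,(\tau-T+2b)^+/b\}$ and $\varphi^0=V_P^{-1}g$. On $\mathbb W_{T-2b}$ we have $\|V_X\varphi-\varphi\|_\infty\le2\kappa b\|\varphi\|_\infty$. Hence $\|\varphi^0\|_\infty\le3/2$ and $\|V_\Lambda\varphi^0-g\|_\infty\le6\kappa b<1$. Since $g=1$ on $[T-b,T]$, it follows that $L(\varphi^0)>0$.

Extend $\psi$ by constants outside $[a,b]$, and let $\varphi^1=V_P^{-1}\big(g\,\psi(T-\cdot)\big)$. Take $\varphi_\psi=\varphi^1-\big(L(\varphi^1)/L(\varphi^0)\big)\varphi^0$. $\square$

## 4 Information Carried by the Flow

### 4.1 The full information flow

Suppose for a moment that every follower knew $\mathcal F^0_{t-a}$. Let $w^*(t)=\mathbb E[H(t)\mid\mathcal F^0_{t-a}]$, a continuous process, and solve
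$$(\bar z^*)'=(A+C-\Lambda)\bar z^*+w^*+D\bar x_0,\qquad\bar z^*(0)=\mathbb E\xi_1.\tag{4.1}$$
Define $r_*^\delta$, $m_*^\delta$ and $z^*$ by (3.2)–(3.4), with $\bar z^*$ in place of $\bar z$ and $\mathbb E[\,\cdot\mid\mathcal F^0_{t-a}]$ in place of $\Pi^\delta_t$. The following lemma is proved in Appendix B.

**Lemma 4.1.** *The flow $z^*$ has mean $\bar z^*$, and the optimal responses to it satisfy (2.6). It is an equilibrium if, for $\pi$-a.e. $\delta$ and a.e. $t$, the variable $r^\delta_*(t)$ is $\mathcal F^0_{t-\delta}\vee\mathcal F^{z^*}_t$-measurable.*

### 4.2 An obstruction to equilibrium

We begin with a version of the agreement theorem of [13].

**Lemma 4.2.** *Fix a flow, a time $t>a$ and $U\in\mathcal L^2$. Let $g$ be a bounded Borel function with $g\ge0$ $\pi$-a.e. on $[a,t)$. Suppose that $\int g(\delta)\Pi^\delta_tU\,\pi(d\delta)$ is $\mathcal F^z_t$-measurable.*

*(i) We have $\Pi^\delta_tU=\Pi_tU$ for $\pi$-a.e. $\delta$ with $g(\delta)\ne0$.*

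*(ii) If also $g>0$ $\pi$-a.e. near $a$, then $\Pi^\delta_tU=\Pi_tU=\mathbb E[U\mid\mathcal F^0_{t-a}]$ for every $\delta$.*

*Proof.* The variable $\int g\,(\Pi^\delta_t-\Pi_t)U\,d\pi$ is $\mathcal F^z_t$-measurable and is annihilated by $\Pi_t$, so it vanishes. Multiplying by $U$ and taking expectations gives
$$\int g(\delta)\,\|(\Pi^\delta_t-\Pi_t)U\|_2^2\,\pi(d\delta)=0.$$
The norm is zero for $\delta\ge t$ by (2.4), and (i) follows.

For (ii), choose $\delta_n\downarrow a$, possibly constant, with $\Pi^{\delta_n}_tU=\Pi_tU$. The $\sigma$-algebras $\mathcal H^{\delta_n}_t$ increase to $\mathcal F^0_{t-a}$. Martingale convergence and (2.4) complete the proof. $\square$

In the next proposition the leader hides a secret $\theta$ in her future state. Two groups of equal mass react to it in opposite directions, and $c$ is the smallest delay in these groups. If $c>a$, she uses a second variable $\Theta$ to make the faster followers disclose $W_0$ up to a global sign. This prevents the flow from announcing $\theta$ early in some asymmetric way.

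**Proposition 4.3.** *Let $0<s_1<\ell\le2b$, $c\in[a,b)$ and $\varepsilon>0$, with $s_1\le c-a$ if $c>a$. Put*
$$\theta=W_0(s_1),\qquad\Theta=\int_0^{c-a}I\,dW_0.$$
*Let $\chi,\psi\in W^{1,q}([a,b])$ and $v_0\in\mathcal U$, and write $y(\delta)=\mathbb EY^\delta$. Assume the following.*

*(a) $x_0=0$ on $[0,\ell]$, and $\mathbb E[x_0(t)\mid\mathcal F^0_\ell]=\mathbb Ex_0(t)+\Theta\varphi_\chi(t)+\theta\varphi_\psi(t)$ for all $t$.*

*(b) For some $t_1\in[c+\varepsilon,a+\ell)$, the variable $Z^\delta=\chi(\delta)\Theta+\psi(\delta)\theta$ is $\mathcal F^0_{t_1-\delta}$-measurable for $\pi$-a.e. $\delta$.*

*(c) $\int\chi\,d\pi=0$, and $(y,\chi,\psi)$ and $(y,\chi,-\psi)$ have the same law under $\pi$.*

*(d) $\pi$-a.e., $\chi>0$ and $\psi=0$ on $[a,c)$, and $\psi>0$ on $[c,c+\varepsilon)$. Moreover $\pi([c,t))>0$ for all $t>c$.*

*Then there is no equilibrium for $v_0$.*

*Proof.* Suppose that $z$ is an equilibrium.

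**Step 1: the mean is deterministic up to time $a+\ell$.** Let $t\le a+\ell$. Then $\bar x_0=0$ on $[0,t]$, so $H(t)=L(x_0)/\Psi_\Lambda(t)$. Also $\mathcal F^z_t\subset\mathcal F^0_\ell$. By (a) and Lemma 3.3, the variable $\Pi_tH(t)=L(\mathbb Ex_0)/\Psi_\Lambda(t)$ is deterministic.

The left derivative of $\bar z$ at $t$ is $\mathcal F^z_t$-measurable. The first equation in (3.5) therefore gives $\bar r(t)=\Pi_t\bar r(t)$ for a.e. $t\le a+\ell$. By the second, $\bar z$ solves a deterministic linear equation on $[0,a+\ell]$. Hence $\bar z$ and $\bar r$ are deterministic there. By (3.2),
$$R(t):=\int\Pi^\delta_t(\Gamma+Y^\delta)\,\pi(d\delta)\quad\text{is deterministic for a.e. }t\le a+\ell.\tag{4.2}$$

**Step 2: removal of the coupling.** By (a) and Lemma 3.3,
$$\mathbb E[Y^\delta\mid\mathcal F^0_\ell]=y(\delta)+Y_*+Z^\delta,$$
where $Y_*$ is a linear combination of $\Theta$ and $\theta$ that does not depend on $\delta$. Put $U=\Gamma+Y_*$.

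For $t\in(t_1,a+\ell)$, condition (b) gives $\Pi^\delta_tZ^\delta=Z^\delta$ for $\pi$-a.e. $\delta$. Condition (c) gives $\int Z^\delta d\pi=0$. Thus $\int\Pi^\delta_tU\,d\pi$ is deterministic for a.e. such $t$. By Lemma 4.2(ii) with $g=1$, this integral equals $\mathbb E[U\mid\mathcal F^0_{t-a}]$. Therefore $\mathbb E[U\mid\mathcal F^0_{t_1-a}]=\mathbb EU$, and for all $t\le t_1$,
$$\Pi^\delta_t(\Gamma+Y^\delta)=\mathbb EU+y(\delta)+\chi(\delta)\Pi^\delta_t\Theta+\psi(\delta)\Pi^\delta_t\theta.\tag{4.3}$$
Together with (4.2), this shows that
$$\int\big(\chi(\delta)\Pi^\delta_t\Theta+\psi(\delta)\Pi^\delta_t\theta\big)\,\pi(d\delta)\quad\text{is deterministic for a.e. }t\le t_1.\tag{4.4}$$

**Step 3: what the flow must reveal.** Put $\Theta_t=\mathbb E[\Theta\mid\mathcal F^0_{t-a}]$. This process is continuous, and it is even because $I$ and $W_0$ change sign together. We claim that:

- (A) $\Pi^\delta_t\Theta=\Theta_t$ for all $t$ and $\delta$.
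- (B) For a.e. $t<c+\varepsilon$, we have $\Pi^\delta_t\theta=\Pi_t\theta$ for $\pi$-a.e. $\delta$ with $\psi(\delta)\ne0$.
- (C) $\Pi_t\theta$ is odd for a.e. $t<c+\varepsilon$, and is not a.s. zero for a.e. $t\in(c,c+\varepsilon)$.

For $t\le c$, claim (B) follows from (2.4), since $\psi=0$ $\pi$-a.e. on $[a,c)$. For $t\le a$ we have $\Pi_t\theta=0$, which is odd.

*The case $c=a$.* Here $\Theta=0$, so (A) is trivial. For a.e. $t\in(a,a+\varepsilon)$, apply Lemma 4.2(ii) to (4.4) with $g=\psi$. It gives $\Pi^\delta_t\theta=\Pi_t\theta=W_0((t-a)\wedge s_1)$, which proves (B) and (C).

*The case $c>a$.* For $t\in(a,c)$, the second term in (4.4) is $\mathcal F^z_t$-measurable by (B). Lemma 4.2(ii) with $g=\chi$ shows that $\Theta_t$ is $\mathcal F^z_t$-measurable for a.e. $t\in(a,c)$. The process $\Theta_t$ is continuous, vanishes before $a$ and is constant after $c$. It is therefore $\mathcal F^z$-adapted, which proves (A).

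Its quadratic variation is adapted as well, and equals $\int_0^{t-a}I^2ds$ for $t\in(a,c]$. By Lemma 2.1(i),
$$\mathcal E_{t-a}\subset\mathcal F^z_t\subset\mathcal F^0_{t-a},\qquad a<t\le c.\tag{4.5}$$
By Lemma 2.1(ii), $\Pi_t\theta$ is odd for these $t$.

For $t\in(c,c+\varepsilon)$, the first term in (4.4) is $\mathcal F^z_t$-measurable by (A). Lemma 4.2(i) with $g=\psi$ gives (B). By (d), for a.e. such $t$ there is a $\delta\in[c,t)$ with $\Pi_t\theta=\Pi^\delta_t\theta$. Let $s=\min\{t-\delta,s_1\}>0$. The product $\theta W_0(s)$ is $\mathcal E_{c-a}$-measurable, and hence $\mathcal F^z_t$-measurable by (4.5). The factor $W_0(s)$ is $\mathcal F^0_{t-\delta}$-measurable and a.s. nonzero. So $\theta$ is $\mathcal H^\delta_t$-measurable, and $\Pi_t\theta=\theta$. This proves (C).

**Step 4: the flow cannot reveal it.** Insert (4.3), (A) and (B) into (3.2) and (3.3). Recall that $\bar z$ is deterministic on $[0,a+\ell]$ and that $x_0(\cdot-\delta)$ vanishes there. For $t\le c+\varepsilon$ and $\pi$-a.e. $\delta$ we obtain
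$$m^\delta(t)=d_0(t)+d_1(t)y(\delta)+\chi(\delta)S_1(t)+\psi(\delta)S_2(t).$$
Here $d_0$ and $d_1$ are deterministic, and
$$S_1(t)=\Psi_P(t)\int_0^t\frac{\Theta_s}{\Psi_P(s)^2}\,ds,\qquad S_2(t)=\Psi_P(t)\int_0^t\frac{\Pi_s\theta}{\Psi_P(s)^2}\,ds.$$
The process $S_1$ is even, and $S_2$ is odd by (C). Replacing $W_0$ by $-W_0$ thus has the same effect on $m^\delta(t)$ as replacing $\psi$ by $-\psi$. By (c) and (3.4), it leaves $z(t)$ unchanged.

Hence every $\mathcal F^z_t$-measurable variable is even for $t\le c+\varepsilon$. In particular $\Pi_t\theta$ is even, which contradicts (C). $\square$

## 5 Solvability of the Followers' Game

### 5.1 General delay laws

**Theorem 5.1.** *Under Assumptions 1 and 2, there is a dense $G_\delta$ subset of $\mathcal U$ on which $z^*$ is an equilibrium, satisfies (2.6), and has $\mathcal F^{z^*}_t=\mathcal F^0_{t-a}$ for all $t$.*

*Proof.* For $s\in(0,T-a)$ put $\Xi_s=w^*(s+a)+D\bar x_0(s+a)$. By (4.1), this variable is determined by $\bar z^*$ and its left derivative at time $s+a$. It is therefore $\mathcal F^{z^*}_{s+a}$-measurable. The map $v_0\mapsto\Xi_s$ is continuous from $\mathcal U$ to $\mathcal L^2$. Consequently the set
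$$O_{s,n}=\big\{v_0:\ \|W_0(s)-g(\Xi_s)\|_2<1/n\text{ for some bounded Lipschitz }g\big\}$$
is open.

We show that it is dense. Since $a\in\operatorname{supp}\pi$, we have $\int(T-\delta-s)^+d\pi>0$. So a multiple $\varphi$ of $V_\Lambda^{-1}(\cdot-s)^+\in\mathbb W_s$ satisfies $L(\varphi)=\Psi_\Lambda(s+a)$. Let $\eta$ be bounded and $\mathcal F^0_s$-measurable. Adding $\eta\varphi'$ to $\alpha$ leaves $\bar x_0$ unchanged on $[0,s+a]$ and adds $\eta$ to $H(s+a)$. It therefore replaces $\Xi_s$ by $\Xi_s+\eta$.

Fix an increasing bijection $j:\mathbb R\to(0,1)$ and $\epsilon>0$, and take
$$\eta=\epsilon\lfloor\Xi_s/\epsilon\rfloor-\Xi_s+\epsilon\,j(W_0(s)).$$
Then $|\eta|\le\epsilon$, and the fractional part of $(\Xi_s+\eta)/\epsilon$ is $j(W_0(s))$. Thus $W_0(s)$ is a Borel function of $\Xi_s+\eta$, and the perturbed control lies in $O_{s,n}$. Letting $\epsilon\to0$ proves density.

By Baire's theorem, the intersection of the $O_{s,n}$ over rational $s$ and $n\ge1$ is a dense $G_\delta$ set. On it, $W_0(s)$ is $\mathcal F^{z^*}_{s+a}$-measurable for every rational $s\in(0,T-a)$. Hence $\mathcal F^{z^*}_t=\mathcal F^0_{t-a}$, and Lemma 4.1 applies. $\square$

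### 5.2 Finitely supported delay laws

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let $\pi$ give mass $p_i>0$ to the points $a=a_0<\dots<a_n\le b$. The following are equivalent.*

*(i) Every $v_0\in\mathcal U$ admits an equilibrium.*

*(ii) The sums $\sum_{i\in S}p_i$, for $S\subset\{0,\dots,n\}$, are pairwise distinct.*

*When they hold, $z^*$ is an equilibrium satisfying (2.6) for every $v_0$.*

*Proof.* Assume (ii). We claim that the map
$$\mathbb R^{n+1}\ni(m_i)\longmapsto\sum_ip_i\,\mu_t(\cdot-m_i)$$
is injective. The characteristic function of $\mu_t$ is nonzero near the origin. So the image determines the entire function $\sum_ip_ie^{\mathrm i\omega m_i}$ of $\omega$, and hence the measure with mass $p_i$ at $m_i$. By (ii), the mass of each atom identifies the indices located there. This proves the claim.

The map is continuous, so its inverse is Borel on its range. Thus each $m_*^{a_i}$ is $\mathcal F^{z^*}$-adapted. By (3.3), $r_*^{a_i}(t)$ is $\mathcal F^0_{t-a_i}\vee\mathcal F^{z^*}_t$-measurable. Lemma 4.1 gives (i) and the last assertion.

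Now suppose that (ii) fails. Then there are disjoint nonempty sets of atoms $S_+$ and $S_-$ of equal mass. Let $c$ be their smallest element, and label the sets so that $c\in S_+$. Choose Lipschitz functions whose values at the atoms are
$$\psi=\mathbf 1_{S_+}-\mathbf 1_{S_-},\qquad\chi=\mathbf 1_{[a,c)}-\pi([a,c)).$$
Let $c+\varepsilon$ be the next atom after $c$. Take $s_1=c-a$ if $c>a$, and $s_1=b/2$ otherwise. Put $\ell=2b$ and $t_1=b+s_1<2b$. Consider the control
$$\alpha=\Theta\varphi_\chi'+\theta\varphi_\psi',\qquad\beta=0.$$
It belongs to $\mathcal U$, because both functions vanish on $[0,T-2b]\supset[0,\ell]$.

Conditions (a), (b) and (d) of Proposition 4.3 hold by construction. For (c), note that $y=0$, that $\chi$ is constant on $S_+\cup S_-$, and that $\pi(S_+)=\pi(S_-)$. Hence this control has no equilibrium. $\square$

### 5.3 Absolutely continuous delay laws

**Theorem 5.3.** *Let Assumptions 1 and 2 hold, and let $\pi$ be absolutely continuous. Then the controls that admit no equilibrium are dense in $\mathcal U$.*

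*Proof.* We make three arbitrarily small changes to a given control.

**Step 1: forgetting the initial noise.** Bounded step processes that vanish near time $0$ are dense in $\mathcal U$. An $\mathcal F^0_s$-measurable value is the $\mathcal L^q$ limit, as $\ell\downarrow0$, of its conditional expectations given the increments of $W_0$ on $[\ell,s]$.

We may therefore assume, for some $\ell\in(0,2b]$, that $v_0$ vanishes on $[0,\ell]$ and depends only on increments after $\ell$. Then $x_0=0$ on $[0,\ell]$ and $\mathbb E[x_0(t)\mid\mathcal F^0_\ell]=\mathbb Ex_0(t)$.

**Step 2: making the fastest followers alike.** The function $y(\delta)=(V_P\mathbb Ex_0)(T-\delta)$ belongs to $W^{1,q}([a,b])$. For $0<\eta\le\min\{\ell/3,b-a\}$, let $y_\eta(\delta)=y(\delta\vee(a+\eta))$. Then $y_\eta\to y$ in $W^{1,q}$ as $\eta\downarrow0$.

Add the deterministic drift $\varphi'_{y_\eta-y}$ to $\alpha$. By Lemma 3.3 this change is small, and it replaces $y$ by $y_\eta$ plus a constant. So we may also assume that $y$ is constant on $[a,a+\eta]$.

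**Step 3: inserting the secret.** Let $\Phi$ be the distribution function of $\pi$, let $\Phi^{-1}$ be its quantile function, and let $\pi'$ be a finite Borel density. Put $2h=\Phi(a+\eta)>0$. For $u\in[0,h]$ define
$$g(u)=\frac1{\max\{1,\ \pi'(\Phi^{-1}(u)),\ \pi'(\Phi^{-1}(u+h))\}},\qquad\phi(u)=\min\Big\{\int_0^ug,\ \int_u^hg\Big\}.$$
Then $\phi>0$ on $(0,h)$, and $\phi(0)=\phi(h)=0$. Set
$$\psi(\delta)=\begin{cases}\phi(\Phi(\delta)),&\Phi(\delta)\le h,\\-\phi(\Phi(\delta)-h),&h\le\Phi(\delta)\le2h,\\0,&\Phi(\delta)\ge2h.\end{cases}$$
This function is $1$-Lipschitz. Indeed, for $\delta<\gamma$,
$$|\psi(\gamma)-\psi(\delta)|\le\int_{\Phi(\delta)}^{\Phi(\gamma)}\frac{du}{1\vee\pi'(\Phi^{-1}(u))}=\int_\delta^\gamma\frac{\pi'}{1\vee\pi'}\le\gamma-\delta.$$

Under $\pi$ the variable $\Phi(\delta)$ is uniform, so $\psi$ has a symmetric law. Moreover $\psi$ vanishes outside $[a,a+\eta]$, and $y$ is constant on that interval. Hence $(y,\psi)$ and $(y,-\psi)$ have the same law. Since $a\in\operatorname{supp}\pi$, we also have $\psi>0$ on $(a,a+\varepsilon)$ for some $\varepsilon\in(0,\eta)$.

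Take $c=a$, $\chi=0$, $s_1=\ell/3$ and $t_1=a+2\ell/3$. For $\lambda>0$, add $\lambda\theta\varphi_\psi'$ to $\alpha$. This does not change $y$. Conditions (a)–(d) of Proposition 4.3 hold with $\lambda\psi$ in place of $\psi$, so the new control has no equilibrium. Let $\lambda\downarrow0$. $\square$

**Remark 5.4 (constant volatility).** If $D=G=0$, Theorems 5.1–5.3 also hold when $\beta\equiv\sigma_0$ is a fixed constant and the leader chooses only $\alpha$. The proofs of existence are unchanged, since the only perturbation they use is to $\alpha$.

For nonexistence, note that $K_P=K_\Lambda=0$. The proof of Proposition 4.3 then does not need $x_0=0$ on $[0,\ell]$, and it uses the identity in (a) only for $t\ge T-b$. That identity is restored by adding the drift $-\sigma_0W_0(\ell)/b$ on $(T-2b,T-b)$. The norm of this drift tends to zero with $\ell$, as the density argument requires.

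**Remark 5.5 (observing only the mean).** In [3] the mean field term is the mean. Suppose accordingly that $\mathcal F^z$ is replaced by the filtration of $\bar z$, and that (2.5) is imposed only on means. Then, under Assumptions 1 and 2, every $\pi$ other than a point mass has a control with no equilibrium.

Take $c=a$, $\chi=0$ and $\psi(\delta)=\int\gamma\,\pi(d\gamma)-\delta$, with the control and the parameters $s_1,\ell,t_1$ from the proof of Theorem 5.2. Steps 1–3 of Proposition 4.3 use (c) only through $\int\chi\,d\pi=\int\psi\,d\pi=0$. Step 1 makes the observed filtration trivial on $[0,a+\ell]$, which contradicts claim (C). With this literal reading of the information structure, a Riccati condition alone does not give existence for every control.

## 6 Failure of the Leader's Approximate Optimality at $q=2$

We now allow the nonlinear games of [4]. Its Assumptions 1 and 2 ask for initial data with $q$ moments and a Hölder condition on the leader's history. They also ask for Lipschitz drift and diffusion coefficients, with $W_2$ in the measure argument, and for costs whose local Lipschitz constants grow linearly.

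Let $J^0(v_0)$ be the leader's mean field cost, and let $u_0$ minimize it. Let $J^{0,N}(v_0)$ be her cost when $N$ followers, with independent delays and noises, use their mean field responses to $v_0$. For $q>4$, Theorem 5.4 of [4] gives a rate of convergence to zero for
$$\epsilon_2(N)=J^{0,N}(u_0)-\inf_{\|v_0\|_q^2\le\gamma}J^{0,N}(v_0).$$

**Theorem 6.1.** *Let $q=2$ and $T=1/3$, and let $\pi$ be any law on $[a,b]$ with $b<T$. There is a game with two-dimensional states and bounded initial data that satisfies Assumptions 1 and 2 of [4], with $q=2$, and has the following properties.*

*(i) Every $v_0$ has a unique equilibrium, and (2.6) holds.*

*(ii) The unique minimizer of $J^0$ is $u_0=0$. Its value $c_1$ is positive, and $J^{0,N}(u_0)\to c_1$.*

*(iii) For every $N$, we have $\inf_{\|v_0\|_2\le1}J^{0,N}(v_0)\le c_1/3$.*

*In particular, $\liminf_N\epsilon_2(N)\ge2c_1/3$ for $\gamma=1$.*

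*Proof.* The leader has a scalar control, and we put $\hat v=(v_0\vee0)\wedge1$. Her state has zero history and follows
$$dx_0=\big(1-2\hat v,\ \hat v(1-\hat v)\big)\,dt.$$
The velocity has norm at most one and never vanishes. The derivative of a Lipschitz path vanishes a.e. on its zero set. Hence, for every control, $0<|x_0(t)|\le1/3$ for a.e. $t\in[0,T]$.

A follower's state is $(\zeta,X)$. The coordinate $\zeta$ is constant in time and uniform on $[0,1]$, while $dX=v_1\,dW_1$ and $X(0)=0$. He has no terminal cost, and his running cost is
$$f_1=\big|(|\zeta|\wedge1)^{3/2}v_1-\phi(\zeta,|x_0(t-\delta)|)\big|,\qquad\phi(\zeta,\eta)=\big(\min\{\zeta-\eta,\ 3\eta-\zeta\}\big)^+.$$
Put $c_0=\int_1^3s^{-3}\phi(s,1)^2ds>0$ and $c_1^2=c_0\int(T-\delta)\,\pi(d\delta)$. The leader's running cost is $c_1v_0^2$, and her terminal cost is $\big(\int X^2dz(T)\big)^{1/2}$. The latter is $1$-Lipschitz for $W_2$. All the coefficients satisfy the stated assumptions.

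Whatever the flow, the unique optimal response is
$$u^\delta(t)=\zeta^{-3/2}\phi(\zeta,|x_0(t-\delta)|).$$
The resulting state at time $t$ is $\mathcal F^1_t\vee\mathcal F^0_{t-\delta}$-measurable. Its conditional law in (2.5) therefore does not depend on $z$, and there is exactly one equilibrium.

By scaling, $\int_0^1\zeta^{-3}\phi(\zeta,\eta)^2d\zeta=c_0$ for every $\eta\in(0,1/3]$, while $\phi(\cdot,0)=0$. So $\|u^\delta\|_2^2\le c_0T$. This gives (2.6), whose Hölder exponent is zero when $q=2$, and proves (i).

By Itô's isometry, $\int X^2dz(T)=c_1^2$ almost surely, for every $v_0$. Thus $J^0(v_0)=c_1\|v_0\|_2^2+c_1$. Under a deterministic control the variables $X_j(T)$ are i.i.d. with second moment $c_1^2$. The law of large numbers in $\mathcal L^1$ gives (ii).

Finally, let $v_0^n$ alternate between $0$ and $1$ on intervals of length $1/n$. Then $\|v_0^n\|_2^2\le1/3$ and $|x_0|\le1/n$. Every $X_j$ vanishes identically unless some $\zeta_j\le3/n$, an event of probability at most $3N/n$. By the Cauchy–Schwarz inequality,
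$$J^{0,N}(v_0^n)\le\frac{c_1}3+c_1\sqrt{3N/n}.$$
Letting $n\to\infty$ proves (iii). $\square$

The responses in this example are dominant strategies in the finite game. The gap therefore also separates the exact $N$-player Stackelberg value from the mean field value. It arises because the leader can concentrate a fixed second moment on followers too rare to be sampled.

## 7 Conclusion and Future Works

For the linear quadratic games satisfying Assumptions 1 and 2, the solvability hypothesis of [4] holds for finitely many delays exactly when their probabilities have distinct subset sums. For absolutely continuous delay laws it fails in every ball. A theory covering those laws must restrict the leader's controls or change what the followers observe. For example, $z^*$ solves the game for every control if $\mathcal F^z_t$ is replaced by $\mathcal F^0_{t-a}$. Separately, second moments alone do not ensure the leader's approximate optimality.

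We have not proved uniqueness in Theorems 5.1 and 5.2, or classified delay laws that are neither finitely supported nor absolutely continuous. We also leave open when the leader's problem, restricted to the controls that admit an equilibrium, has a minimizer.

## Appendix A. Proofs of the Lemmas in Sections 2 and 3

### A.1 Proof of Lemma 2.1

(i) We use Bulinskaya's lemma [2]. It states that a process with $C^1$ paths and uniformly bounded one-dimensional densities on a compact interval a.s. has no point at which both it and its derivative vanish.

Applied to $I$ on $[r,s]$, for $r>0$, it shows that $I$ has finitely many zeros there and changes sign at each. Let $n(r)$ count the zeros in $(r,s]$, and put $\varsigma=\operatorname{sgn}I(s)$. Then $\varsigma I(r)=(-1)^{n(r)}|I(r)|$. So the path $|I|$ on $[0,s]$ determines $\varsigma I$, and hence its derivative $\varsigma W_0$.

An even $\mathcal F^0_s$-measurable variable $g(W_0)$ equals $g(\varsigma W_0)$ a.s. This gives one inclusion, and the other holds because $|I|$ is even.

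(ii) Let $B\in\mathcal A$, and let $B'$ be its image under $W_0\mapsto-W_0$. The event $E=\{\mathbf 1_B=\mathbf 1_{B'}\}$ lies in $\mathcal E_s$. Hence $B'=(B\cap E)\cup(B^c\cap E^c)$ lies in $\mathcal A$. The reflection thus preserves both $\mathcal A$ and Wiener measure, so it commutes with $\mathbb E[\,\cdot\mid\mathcal A]$. $\square$

### A.2 Proof of Lemma 3.1

By independence, martingales of $\mathcal H^\delta$ and of $\mathcal F^1$ remain martingales in their joint filtration. Put $x=e+m^\delta$ and $p=Px-r^\delta$. Then $x$ solves (2.2) with control $u=-p$. By (3.1) and (3.2), the process
$$p(t)+\int_0^t\big(Ap+Qx-F\bar z-Gx_0(s-\delta)\big)ds$$
is a martingale, and $p(T)=\bar Qx(T)-\bar F\bar z(T)-x_0(T-\delta)$.

An admissible variation $v$ of the control changes the state by the solution of $\xi'=A\xi+v$, $\xi(0)=0$. Integrating $p\xi$ by parts shows that the first variation of (2.3) is $\mathbb E\int_0^T(u+p)v\,dt=0$. The cost is strictly convex, so $u$ is the unique minimizer.

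Finally, $m^\delta(t)$ is $\mathcal H^\delta_t$-measurable, and $e(t)$ is independent of $\mathcal H^\delta_t$. This gives (3.4). $\square$

### A.3 Proof of Lemma 3.2

Since $\mu_t$ is centered, (3.4) gives $\bar z=\int m^\delta d\pi$. Integrating (3.3) yields the first equation.

Fix $t$. For $s\ge t$ put $\zeta(s)=\Pi_t\bar z(s)$, $\rho(s)=\Pi_t\bar r(s)$ and $f(s)=\Pi_t\bar x_0(s)$. Since $\mathcal F^z_t\subset\mathcal H^\delta_s$, equation (3.2) and the tower property give
$$\begin{aligned}\zeta'&=(A-P+C)\zeta+\rho+Df,\\ \rho'&=-(A-P)\rho-(F-PC)\zeta-(G-PD)f,\qquad\rho(T)=\bar F\zeta(T)+f(T).\end{aligned}\tag{A.1}$$
Put $w=\rho-(P-\Lambda)\zeta$. By (3.1), the system (A.1) is equivalent to
$$\begin{aligned}\zeta'&=(A+C-\Lambda)\zeta+w+Df,\\ w'&=-(A-\Lambda)w-(G-\Lambda D)f,\qquad w(T)=f(T).\end{aligned}\tag{A.2}$$
Solving the last equation gives $w(t)=\Pi_tH(t)$, as required. $\square$

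## Appendix B. Proof of Lemma 4.1

The pair $(\bar z^*,w^*)$ solves (A.2) with $f=\bar x_0$, up to a martingale of $\mathcal F^0_{\cdot-a}$ in the backward equation. Hence $\bar z^*$ and $\rho=w^*+(P-\Lambda)\bar z^*$ solve (A.1) in the same sense. Taking conditional expectations in the backward equation gives $\rho=\int r_*^\delta\,d\pi$.

It follows that $\bar z^*$ and $\int m^\delta_*d\pi$ solve the same linear equation, so they coincide. Thus $z^*$ has mean $\bar z^*$. Under the stated measurability condition, the tower property gives $r^\delta=r^\delta_*$. Then (3.4) holds, and $z^*$ is an equilibrium.

The first bound in (2.6) follows from (4.1), (3.2) and (3.3), using the Burkholder–Davis–Gundy inequality and conditional Jensen.

For the second, let $h=\gamma-\delta>0$. Hölder's inequality gives
$$\|x_0(t-\delta)-x_0(t-\gamma)\|_2^2\le\widehat C\,\|v_0\|_q^2\,h^{1-2/q},$$
and hence the same bound for $\|Y^\delta-Y^\gamma\|_2^2$. By (3.2) and (3.3), it remains to estimate $(\Pi^\delta_t-\Pi^\gamma_t)U$ for $U=\Gamma+Y^\gamma$.

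The function $g(t)=\|\Pi^\gamma_tU\|_2^2$ is nondecreasing. Extend it by $\|U\|_2^2$ for $t>T$. Since $\mathcal H^\gamma_t\subset\mathcal H^\delta_t\subset\mathcal H^\gamma_{t+h}$,
$$\int_0^T\|(\Pi^\delta_t-\Pi^\gamma_t)U\|_2^2\,dt\le\int_0^T\big(g(t+h)-g(t)\big)\,dt\le h\|U\|_2^2.$$
As $\|U\|_2^2\le\widehat C(1+\|v_0\|_2^2)$, this proves (2.6). $\square$

## References

[1] B. Allen. Generic existence of completely revealing equilibria for economies with uncertainty when prices convey information. *Econometrica* 49 (1981), 1173–1199.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

[3] A. Bensoussan, M. H. M. Chau and S. C. P. Yam. Mean field Stackelberg games: aggregation of delayed instructions. *SIAM J. Control Optim.* 53 (2015), 2237–2266.

[4] A. Bensoussan, Z. Huang, S. Wang and S. C. P. Yam. On convergence rates of general $N$-player Stackelberg games to their mean field limits. arXiv:2510.02380, 2025.

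[5] P. Bergault, P. Cardaliaguet and C. Rainer. Mean field games in a Stackelberg problem with an informed major player. arXiv:2311.05229, 2023.

[6] C. Bertucci. Mean field games with incomplete information. arXiv:2205.07703, 2022.

[7] J.-M. Bismut. An example of interaction between information and control: the transparency of a game. *IEEE Trans. Automat. Control* 18 (1973), 518–522.

[8] X. Guo, A. Hu and J. Zhang. Optimization frameworks and sensitivity analysis of Stackelberg mean-field games. arXiv:2210.04110, 2022.

[9] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6 (2006), 221–252.

[10] J. S. Jordan and R. Radner. Rational expectations in microeconomic models: an overview. *J. Econom. Theory* 26 (1982), 201–223.

[11] D. M. Kreps. A note on "fulfilled expectations" equilibria. *J. Econom. Theory* 14 (1977), 32–43.

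[12] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2 (2007), 229–260.

[13] L. T. Nielsen, A. Brandenburger, J. Geanakoplos, R. McKelvey and T. Page. Common knowledge of an aggregate of expectations. *Econometrica* 58 (1990), 1235–1239.

[14] R. Radner. Rational expectations equilibrium: generic existence and the information revealed by prices. *Econometrica* 47 (1979), 655–678.
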